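# Componentwise minimax rates and limit laws for weakly identifiable Gamma mixtures

Claude

*Autonomous unpublished manuscript*

We determine the local minimax rate for each rate parameter and each mixing weight of a shape-rate Gamma mixture with a known number of components, including at mixing measures where the Fisher information is singular. Components that share a rate and whose shapes differ by integers are arranged in a forest by matching parentheses. The exponent of each parameter is a product along a branch of this forest. The rates that occur are exactly $n^{-e/2}$, where $e\in(0,1]$ is rational with odd denominator, and maximum likelihood attains them simultaneously. We also find the joint limit law of the maximum likelihood estimator, and show that Wilks' theorem holds whatever the rank of the Fisher information. The uniform bounds rest on a stability inequality for Birkhoff quadrature formulas.

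*Key words and phrases.* Mixture models, weak identifiability, minimax bounds, singular Fisher information, Birkhoff interpolation.

## 1. Introduction

Mixtures of the Gamma densities $f(x|a,b)=b^ax^{a-1}e^{-bx}/\Gamma(a)$ are a standard model for positive data. They are identifiable, but their scores can be linearly dependent, because

$$
\frac{\partial f}{\partial b}(x|a,b)=\frac ab\{f(x|a,b)-f(x|a+1,b)\}. \tag{1}
$$

Ho and Nguyen [9] call a Gamma mixture *pathological* if two components have equal rates and shapes differing by one. They show that the usual first-order bounds then fail, even when the number of components is known. This suggests a finer question. Which parameters of a pathological mixture are hard to estimate, and exactly how hard is each of them?

Under strong identifiability, rates for the mixing measure were obtained by Chen [4], Nguyen [16] and Heinrich and Kahn [8]. Manole and Ho [15] and Le et al. [12] introduced losses that distinguish fast components from slow ones, and [12] leaves optimality for individual parameters open. Limit laws were recently derived in [13]. The linear independence assumed in these works is violated by (1). Among weakly identifiable models, Gaussian mixtures have received the most attention, and the polynomial system posed for them in [9] has been solved by Zhang and Zhang [19].

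Two works are closest to our question. Ho and Nguyen [10] developed a framework in which each parameter may have its own rate, and applied it to skew-normal mixtures. Rotnitzky et al. [17] gave a general limit theory for information matrices of rank deficiency one. In Gamma mixtures the deficiency can be arbitrarily large. We know of no earlier determination of their componentwise minimax rates at pathological points.

### 1.1. Main results on convergence rates

Let $\Theta=[\underline a,\overline a]\times[\underline b,\overline b]\subset(0,\infty)^2$ and $k\ge2$. Write $\mathcal O_k$ for the probability measures on $\Theta$ with at most $k$ atoms, and $p_G=\int f(\cdot|a,b)\,dG(a,b)$. Given an i.i.d. sample $X_1,\dots,X_n$, let $\widehat G_n$ be a maximum likelihood estimator (MLE) over $\mathcal O_k$. Throughout we fix

$$
G_0=\sum_{j=1}^kp_j^0\,\delta_{(a_j^0,b_j^0)},
$$

with positive weights and distinct atoms in the interior of $\Theta$. Any $G\in\mathcal O_k$ near $G_0$ has exactly one atom near each atom of $G_0$, which labels its parameters $(p_j,a_j,b_j)$. Other measures are labeled arbitrarily.

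Place $i$ and $j$ in the same *class* if $b_i^0=b_j^0$ and $a_i^0-a_j^0\in\mathbb Z$. For a class $\kappa$, let $b_\kappa$ be its rate and $a_\kappa$ its smallest shape. The *offset* of $j\in\kappa$ is $s_j=a_j^0-a_\kappa$.

For each class, write a left parenthesis at every offset and a right parenthesis at every other nonnegative integer. Let $t_j$ be the position that closes the parenthesis at $s_j$. Equivalently, $t_j$ is the least integer $t>s_j$ such that exactly half of the integers in $[s_j,t]$ are offsets.

The intervals $I_j=\{s_j,\dots,t_j\}$ of a class are nested or disjoint, so they form a forest. The *parent* $\pi(j)$ is the index of the smallest interval strictly containing $I_j$. If there is none, $j$ is a *root*. Put $d_j=t_j-s_j$ and, for a nonroot, $g_j=s_j-s_{\pi(j)}$. Define

$$
e_j=\begin{cases}1/d_j,&j\text{ a root},\\ (1+g_j/d_j)\,e_{\pi(j)},&\text{otherwise},\end{cases} \tag{2}
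$$

$$
\lambda_j=\begin{cases}1,&j\text{ a root},\\ g_j\,e_{\pi(j)},&\text{otherwise},\end{cases}
\qquad w_j=\min\{e_j,\lambda_j\}. \tag{3}
$$

**Theorem 1.1** (Componentwise rates). *Let $\mathcal U$ be a sufficiently small $W_1$-neighborhood of $G_0$ in $\mathcal O_k$. Fix $j$, and let $(\beta(G),e)$ be either $(b_j,e_j)$ or $(p_j,w_j)$.*

(a) (*Minimax lower bound.*) *There is $c>0$ such that, for all large $n$,*

$$
\inf_{\widehat\beta_n}\ \sup_{G\in\mathcal U}\ \mathbb P_G\big(|\widehat\beta_n-\beta(G)|\ge cn^{-e/2}\big)\ge\frac14,
$$

*where the infimum is over all estimators.*

(b) (*Maximum likelihood estimation.*)

$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{G\in\mathcal U}\ \mathbb P_G\big(|\beta(\widehat G_n)-\beta(G)|>Mn^{-e/2}\big)=0.
$$

Both parts concern the same neighborhood, so they determine the local minimax rate. For example, if the shapes are $a,a+1,\dots,a+k-1$ and the rates are equal, then

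$$
e_j=\frac1{2k-1}\prod_{i=2}^j\frac{2k-2i+2}{2k-2i+1},
\qquad
e_k=\frac{2\cdot4\cdots(2k-2)}{3\cdot5\cdots(2k-1)}. \tag{4}
$$

With three components, the three rate parameters have minimax rates $n^{-1/10}$, $n^{-2/15}$ and $n^{-4/15}$.

The theorem also corrects an interpretation in [9]. Theorem 3.1(b) there gives the lower bound $n^{-1/r}$ under $W_r$ for every $r\ge2$, and this was read as excluding polynomial rates. That reading does not follow, since the metric changes with $r$. Section 2.3 shows that the local rate is polynomial for every fixed $r$.

### 1.2. Results on limit distributions

Theorem 3.1 gives the joint limit law of all the estimated parameters under $G_0$. It has three features.

- The estimated shapes are asymptotically normal at rate $n^{-1/2}$.
- Within each tree, the limits of all the estimated rate parameters are powers of a single Gaussian variable, up to constants. The rate of every nonroot is overestimated with probability tending to one.
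- The likelihood ratio statistic converges to $\chi^2_{3k-1}$, as in a regular model. This holds even in example (4), where the Fisher information has rank deficiency $k-1$.

*Practical implications.* Erlang mixtures with a common scale, which are used for insurance losses [14], have all their components in one class. When such data are fitted with free shapes and rates, (2) and (3) show which estimates are least reliable. Normal approximations then fail for some parameters, whereas the usual likelihood ratio confidence region for $G$ keeps its pointwise asymptotic level.

*Paper organization.* Section 2 derives Theorem 1.1 from sharp identifiability bounds. Section 3 treats limit laws and Section 4 gives examples. Section 5 contains the remaining proofs.

*Notation.* We use $V(p,q)=\frac12\int|p-q|$ and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The Wasserstein distance of order $r$ is $W_r$, and $\mathbb G_n$ is the empirical process. Constants in $\lesssim$ and $\asymp$ may depend on $G_0$ and $\Theta$.

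## 2. Proof of main results on convergence rates

### 2.1. On the exponents

Fix a class, and let $T_j$ consist of $j$ and its descendants. The elements of $I_j$ are the distinct numbers $s_i,t_i$ with $i\in T_j$. The intervals of the children of $j$ partition $I_j\setminus\{s_j,t_j\}$. Hence $d_j=2|T_j|-1$ and $g_j$ are odd.

Add a vertex $*$ as the parent of all roots, with $s_*=-\infty$ and $I_*=\mathbb Z$. Set $L_*\equiv1$ and $L_j(N)=e_j(N-s_j)$. Then $\lambda_j=L_{\pi(j)}(s_j)$.

**Lemma 2.1.** *Let $j\in\kappa$ and $i\in\kappa\cup\{*\}$.*

(a) *If $N\in I_j$ and $s_i<s_j$, then $L_j(N)\le L_i(N)$.*

(b) *If $N\in\{s_j,t_j\}$, $s_i\le N$ and $i\notin\{j,\pi(j)\}$, then $L_i(N)>L_{\pi(j)}(N)$.*

(c) *If $N$ lies in no interval of the class, $i\ne*$ and $s_i\le N$, then $L_i(N)>1$.*

*Proof.* By (2), $L_j-L_{\pi(j)}$ is a strictly increasing affine function that vanishes at $t_j$. The vertices whose intervals contain $N$ form a path descending from $*$. Along this path $L_\cdot(N)$ decreases, strictly except at a step into a vertex whose interval ends at $N$.

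A vertex $i$ off the path with $s_i\le N$ has $t_i<N$, so $L_i(N)>L_{\pi(i)}(N)$. By iteration, $L_i(N)>L_{i'}(N)$, where $i'$ is its nearest ancestor on the path. For $i$ on the path, put $i'=i$.

In (a), $i'$ lies above $j$. In (b), the path ends at $j$ and only its last step can fail to be strict. Moreover, $i'=j$ is possible there only if $N=t_j$, in which case $L_j(N)=L_{\pi(j)}(N)$. In (c), $i'=*$. Each claim follows. □

In particular, $e_j$ and $\lambda_j$ lie in $(0,1]$.

### 2.2. Discussion of conditions in Theorem 1.1

Compactness of $\Theta$ ensures that the MLE exists and is consistent. The atoms of $G_0$ are interior so that they can be perturbed in every direction. Shapes below one are allowed. The number of components is known, and we do not treat over-fitted models.

The theorem concerns rates and weights. The bounds below also give the uniform rate $n^{-1/2}$ for the shape of a root. For the shape of a nonroot we obtain the exact pointwise rate and a uniform upper bound, but we do not determine the minimax rate. Section 4 shows that it can be slower than the pointwise rate.

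### 2.3. Sharp identifiability bounds

**Proposition 2.1.**

(a) *For all $G,G'\in\mathcal O_k$ sufficiently close to $G_0$, with $V=V(p_G,p_{G'})$,*

$$
|b_j-b_j'|\lesssim V^{e_j},\qquad |p_j-p_j'|\lesssim V^{w_j},\qquad |a_j-a_j'|\lesssim V^{\lambda_j}.
$$

(b) *There are $G_\tau\in\mathcal O_k$, tending to $G_0$ as $\tau\downarrow0$, such that $h(p_{G_\tau},p_{G_0})\lesssim\tau$ and, for every $j$,*

$$
|b_j(G_\tau)-b_j^0|\asymp\tau^{e_j},\qquad |p_j(G_\tau)-p_j^0|\asymp\tau^{w_j}.
$$

The proof is in Section 5. The main difficulty is that both measures vary in part (a).

The proposition also covers Wasserstein losses. For fixed $r\geq 1$ and $G,G'$ near $G_0$,

$$
W_r^r(G,G')\asymp\sum_j\big(|p_j-p_j'|+|a_j-a_j'|^r+|b_j-b_j'|^r\big).
$$

If the largest tree has $m$ vertices, all the exponents are at least $1/(2m-1)$, with equality for the weight of its root. The argument below therefore gives the local minimax rate $n^{-1/(r(4m-2))}$ under $W_r$.

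### 2.4. Proof of Theorem 1.1

We use the coordinates $\theta=(c_j,u_j,v_j)_{j\le k}$ given by

$$
c_j=\frac{p_jb_j^{a_j}}{\Gamma(a_j)},\qquad u_j=a_j-a_j^0,\qquad v_j=b_j^0-b_j. \tag{5}
$$

Thus $G_0$ corresponds to $\theta^0=(c^0,0,0)$. For any $\theta$ near $\theta^0$, put $p_\theta(x)=\sum_jc_jx^{a_j-1}e^{-b_jx}$. We call $\theta$ *normalized* if $\int p_\theta=1$.

For $\alpha=(\kappa,N,l)$ with integers $N,l\ge0$, let $|\alpha|=N+l$. Expanding $e^{u_j\log x+v_jx}$ gives $p_\theta=\sum_\alpha M_\alpha(\theta)\varphi_\alpha$, where

$$
\varphi_\alpha(x)=x^{a_\kappa-1}e^{-b_\kappa x}\frac{x^N(\log x)^l}{N!\,l!},
\qquad
M_\alpha(\theta)=N!\sum_{j\in\kappa:\,s_j\le N}\frac{c_ju_j^lv_j^{N-s_j}}{(N-s_j)!}. \tag{6}
$$

The $\varphi_\alpha$ are analytic and have distinct orders of growth at infinity. They are therefore linearly independent on every interval.

Fix $\gamma=\min\{\underline a,\underline b,1\}/20$ and $\Omega(x)=\exp\{3\gamma(x+|\log x|)\}$. In each class, bound $p_\theta$ below by the component of offset zero. This gives, uniformly for $\theta$ near $\theta^0$,

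$$
\sum_\alpha(2\gamma)^{|\alpha|}|\varphi_\alpha|\lesssim\Omega\,p_\theta,
\qquad \int\Omega^3p_\theta\lesssim1. \tag{7}
$$

Let $K=2\sum_j(s_j+1)$, which exceeds every $t_j$, and let $\mathcal A=\{\alpha:N,l<K\}$. For two parameters put

$$
y_\alpha=M_\alpha(\theta')-M_\alpha(\theta),\qquad D=D(\theta,\theta')=\max_{\alpha\in\mathcal A}|y_\alpha|.
$$

The next lemma controls high moments by low ones, an idea familiar from Gaussian location mixtures [18].

**Lemma 2.2.** *As $\theta,\theta'\to\theta^0$, we have $\sup_{\alpha\notin\mathcal A}\gamma^{-|\alpha|}|y_\alpha|\le o(1)D$. For normalized parameters near $\theta^0$,*

$$
V(p_\theta,p_{\theta'})\asymp h(p_\theta,p_{\theta'})\asymp D.
$$

*Proof.* For fixed $\kappa$ and $l$, the sequence $N\mapsto y_{\kappa,N,l}$ satisfies the linear recurrence with characteristic polynomial

$$
\prod_{j\in\kappa}\{(x-v_j)(x-v_j')\}^{s_j+1}.
$$

For fixed $\kappa$ and $N$, the same holds in $l$ with $\prod_{j\in\kappa}(x-u_j)(x-u_j')$. Both polynomials are monic of degree at most $K$, and their other coefficients tend to zero.

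Hence, for $\alpha\notin\mathcal A$, the quantity $\gamma^{-|\alpha|}|y_\alpha|$ is at most $o(1)$ times the maximum of such quantities of smaller total degree. The factor $o(1)$ does not depend on $\alpha$. Induction on $|\alpha|$ proves the first claim.

Linear independence now gives $\int_1^2|p_{\theta'}-p_\theta|\gtrsim D$. By (7), $|p_{\theta'}/p_\theta-1|\lesssim D\Omega$, so $h\lesssim D$. Finally, $V\le\sqrt2h$. □

**Lemma 2.3.** *The MLE is consistent under $W_1$, uniformly over $\mathcal O_k$. If $\theta$ and $\widehat\theta_n$ are the coordinates of $G$ and $\widehat G_n$, then $\sqrt n\,D(\theta,\widehat\theta_n)$ is asymptotically bounded in $\mathbb P_G$-probability, uniformly over $G\in\mathcal U$.*

*Proof.* The functions $\log p_G(x)$ are continuous in $G$ on the compact set $\mathcal O_k$, and are bounded in absolute value by $C(1+x+|\log x|)$. All the densities are bounded by

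$$
\bar p(x)=C(x^{\underline a-1}+x^{\overline a-1})e^{-\underline bx}.
$$

The log densities therefore have finite bracketing numbers in $L^1(\bar p)$, with brackets in $L^2(\bar p)$. Chebyshev's inequality gives a uniform law of large numbers that is also uniform in the true $G$. The Kullback–Leibler divergence is continuous on $\mathcal O_k^2$. It is positive off the diagonal, because distinct Gamma densities have distinct orders of growth. Uniform consistency follows.

We may thus restrict $\theta'=\widehat\theta_n$ to a small neighborhood of $\theta^0$, and use a standard truncation argument (compare [13]). Put $R=p_{\theta'}/p_\theta-1$. Then $|R|\le1$ on $[1,2]$, so

$$
0\le\sum_i\log(1+R(X_i))\le\sqrt n\,\mathbb G_nR-\frac14\sum_iR(X_i)^21_{[1,2]}(X_i).
$$

By Lemma 2.2, $|\mathbb G_nR|\lesssim DS_n$, where

$$
S_n=\sum_\alpha\gamma^{|\alpha|}\,|\mathbb G_n(\varphi_\alpha/p_\theta)|.
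$$

By (7), $\mathbb E_GS_n\lesssim\sum_\alpha2^{-|\alpha|}<\infty$.

With probability tending to one uniformly, the empirical Gram matrix of $(\varphi_\alpha1_{[1,2]})_{\alpha\in\mathcal A}$ has least eigenvalue bounded away from zero. On this event, Lemma 2.2 shows that the sum of squares above is $\gtrsim nD^2$. Hence $\sqrt nD\lesssim S_n$. □

Part (b) of Theorem 1.1 follows from these two lemmas and Proposition 2.1(a).

For part (a), apply Proposition 2.1(b) with $\tau$ a small multiple of $n^{-1/2}$. Then

$$
V(p_{G_\tau}^{\otimes n},p_{G_0}^{\otimes n})\le\sqrt{2n}\,h(p_{G_\tau},p_{G_0})\le\tfrac12 .
$$

Under one of these two laws, any estimator errs by at least $|\beta(G_\tau)-\beta(G_0)|/2\asymp n^{-e/2}$ with probability at least $1/4$. □

## 3. Limit distribution of the maximum likelihood estimator

The ordinary scores of component $j$ are built from $1$, $\log x$ and $x$. The limit law is obtained by replacing $x$ with $x^{d_j}$. For $z=(\xi_j,\eta_j,\zeta_j)_{j\le k}\in\mathbb R^{3k}$, define

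$$
\ell_z(x)=\frac1{p_{G_0}(x)}\sum_jp_j^0f(x|a_j^0,b_j^0)\Big\{\xi_j+\eta_j\log x+\zeta_j\frac{x^{d_j}}{d_j!}\Big\}. \tag{8}
$$

The $s_j,t_j$ in a class are distinct, so $\|z\|^2=\mathbb E_{G_0}\ell_z^2$ defines a Euclidean norm. Let $H=\{z:\mathbb E_{G_0}\ell_z=0\}$, a space of dimension $3k-1$.

For a root, set $A_j(z)=\xi_j$ and $Y_j(z)=\zeta_j^{1/d_j}$, taking the real odd root. For a nonroot with parent $i$, set

$$
A_j=-\frac{c_i^0}{c_j^0\,g_j!}\,Y_i^{g_j},
\qquad
Y_j=-\Big\{\frac{c_i^0\,d_j!}{c_j^0\,(d_j+g_j)!}\,Y_i^{d_j+g_j}\Big\}^{1/d_j}. \tag{9}
$$

With $\psi=\Gamma'/\Gamma$, put

$$
P_j=p_j^0\times\begin{cases}
A_j,&\lambda_j<e_j,\\
a_j^0Y_j/b_j^0,&e_j<\lambda_j,\\
\xi_j+\{\psi(a_j^0)-\log b_j^0\}\eta_j+a_j^0\zeta_j/b_j^0,&e_j=\lambda_j.
\end{cases}
$$

The last case occurs only for a root with $d_j=1$. For a nonroot it would require $(g_j-1)(d_j-1)=1$, which is impossible for odd integers.

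**Theorem 3.1** (Limit law). *Let $Z=(\xi_j,\eta_j,\zeta_j)_j$ be a standard Gaussian vector in $(H,\|\cdot\|)$. Under $G_0$, jointly in $j$,*

$$
\Big(n^{1/2}(\widehat a_j-a_j^0),\ n^{e_j/2}(b_j^0-\widehat b_j),\ n^{w_j/2}(\widehat p_j-p_j^0)\Big)
\xrightarrow{d}\big(\eta_j,\ Y_j(Z),\ P_j(Z)\big).
$$

*Every coordinate of the limit is almost surely nonzero. Moreover,*

$$
2\sum_{i=1}^n\log\frac{p_{\widehat G_n}(X_i)}{p_{G_0}(X_i)}\xrightarrow{d}\chi^2_{3k-1}.
$$

Since $d_j+g_j$ is even, $Y_j(Z)<0$ almost surely for every nonroot. This is the overestimation mentioned in Section 1.2.

The proof follows Chernoff's tangent cone method [5]. The next proposition, proved in Section 5.1, shows that the cone is the linear space $H$.

**Proposition 3.1.** *There is a polynomial map $\Psi:\mathbb R^{3k}\to\mathbb R^{3k}$, having $\theta^0$ as an isolated zero, with the following properties.*

(a) *As $\theta\to\theta^0$, we have $\|\Psi(\theta)\|\asymp D(\theta^0,\theta)$ and*

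$$
p_\theta-p_{G_0}=p_{G_0}\ell_{\Psi(\theta)}+\sum_\alpha r_\alpha\varphi_\alpha,
\qquad \sup_\alpha\gamma^{-|\alpha|}|r_\alpha|=o(\|\Psi(\theta)\|).
$$

(b) *As $z\to0$ in $H$, there are normalized $\theta(z)\to\theta^0$ with $\Psi(\theta(z))=z+o(\|z\|)$.*

(c) *If $\theta\to\theta^0$, $\tau\downarrow0$ and $\Psi(\theta)/\tau\to z$ along a sequence, then*

$$
u_j/\tau\to\eta_j,\qquad v_j/\tau^{e_j}\to Y_j(z),\qquad (p_j-p_j^0)/\tau^{w_j}\to P_j(z).
$$

*Proof of Theorem 3.1.* Fix $M$. Consider normalized $\theta$ in a small neighborhood of $\theta^0$ for which $z=\sqrt n\,\Psi(\theta)$ has norm at most $M$. This set shrinks to $\theta^0$. By Proposition 3.1(a) and (7), uniformly on it,

$$
p_\theta/p_{G_0}-1=n^{-1/2}(\ell_z+\varrho),\qquad
|\ell_z|\le C_M\Omega,\quad |\varrho|\le o(1)\Omega,\quad |\mathbb G_n\varrho|\le o(1)S_n.
$$

Taking expectations shows that $z$ is within $o(1)$ of $H$.

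Define $Z_n\in H$ by $\langle Z_n,z'\rangle=\mathbb G_n\ell_{z'}$ for all $z'\in H$. By the central limit theorem, $Z_n\xrightarrow{d}Z$. Since $\Omega$ has three moments, $\max_i\Omega(X_i)=o_P(\sqrt n)$. Taylor expansion and the law of large numbers give, uniformly on the same set,

$$
\begin{aligned}
\sum_i\log\frac{p_\theta(X_i)}{p_{G_0}(X_i)}
&=\mathbb G_n\ell_z-\tfrac12\|z\|^2+o_P(1)\\
&=\tfrac12\|Z_n\|^2-\tfrac12\|z-Z_n\|^2+o_P(1).
\end{aligned} \tag{10}
$$

Lemma 2.3 gives $\sqrt n\,\Psi(\widehat\theta_n)=O_P(1)$. Comparing the likelihoods at $\widehat\theta_n$ and $\theta(Z_n/\sqrt n)$ in (10) yields

$$
\sqrt n\,\Psi(\widehat\theta_n)=Z_n+o_P(1).
$$

The likelihood ratio statistic is therefore $\|Z_n\|^2+o_P(1)$. The joint limit follows from Proposition 3.1(c) and the almost sure representation theorem.

The equation defining $H$ can be solved for any chosen $\xi_i$. Since $k\ge2$, the linear forms $\eta_j$, $\zeta_j$ and the third expression for $P_j$ are all nonzero on $H$. Together with (9), this shows that no limiting coordinate vanishes with positive probability. □

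## 4. Examples

The table gives the exponents for several classes, in increasing order of shape.

| Offsets | Parentheses | Rate exponents $e_j$ | Weight exponents $w_j$ |
|---|---|---|---|
| 0, 1 | `(())` | 1/3, 2/3 | 1/3, 1/3 |
| 0, 1, 2 | `((()))` | 1/5, 4/15, 8/15 | 1/5, 1/5, 4/15 |
| 0, 1, 3 | `(()())` | 1/5, 2/5, 4/5 | 1/5, 1/5, 3/5 |
| 0, 1, 4 | `(())()` | 1/3, 2/3, 1 | 1/3, 1/3, 1 |
| 0, 1, 2, 3 | `(((())))` | 1/7, 6/35, 8/35, 16/35 | 1/7, 1/7, 6/35, 8/35 |
| 0, 1, 3, 4 | `(()(()))` | 1/7, 2/7, 2/7, 4/7 | 1/7, 1/7, 2/7, 2/7 |

In the third row, the last component belongs to no pathological pair. It is nevertheless estimated slowly, and it slows down the other two.

*The set of possible rates.* Every exponent has odd denominator, because every $d_j$ is odd. Conversely, the offsets $0,1,3,5,\dots,2k-3$ give a root with $k-1$ leaves. The $i$th leaf has weight exponent $(2i-1)/(2k-1)$ and rate exponent $2i/(2k-1)$. A tree with one vertex has exponent one. As the mixture varies, the exponents therefore range over exactly the rationals in $(0,1]$ with odd denominator.

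*The simulation in [9].* The pathological example there is $\frac23f(\cdot|7,3)+\frac13f(\cdot|8,3)$, for which the error appeared to decay logarithmically. Label the component of shape 7 first. By Theorem 3.1,

$$
\Big(n^{1/6}(3-\widehat b_1),\ n^{1/3}(\widehat b_2-3),\ n^{1/6}(\widehat p_1-\tfrac23)\Big)
\xrightarrow{d}\Big(Y,\ \tfrac73Y^2,\ \tfrac{14}9Y\Big),
$$

where $Y^3$ is a centered normal variable.

*Nonuniformity for shapes.* Take $k=2$ with offsets $0,1$, and put $\tilde c=c_2^0-c_1^0\tau$. In the coordinates (5), compare

$$
\theta=\big((c_1^0,0,0),\ (c_2^0,\tau,0)\big),\qquad
\theta'=\Big((c_1^0,0,\tau),\ \Big(\tilde c,\frac{c_2^0\tau}{\tilde c},-\frac{c_1^0\tau^2}{2\tilde c}\Big)\Big).
$$

By (6), $y_\alpha=0$ when $N=0$ or $(N,l)\in\{(1,0),(1,1),(2,0)\}$. Every other $y_\alpha$ is $O(\tau^3)$. The total masses thus differ by $O(\tau^3)$, and after normalization $h=O(\tau^3)$. However, $|u_2'-u_2|\asymp\tau^2$. The two-point argument of Section 2.4 shows that the local minimax rate for $a_2$ is no faster than $n^{-1/3}$.

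## 5. Proofs of the propositions

We work with one class at a time, with $m$ members. Write $\vartheta=(c,v)\in\mathbb R^{2m}$ and $\vartheta^0=(c^0,0)$, and call the $v_i$ *nodes*. Define

$$
Q_\vartheta(\phi)=\sum_ic_i\phi^{(s_i)}(v_i),
\qquad
F_N(\vartheta)=Q_\vartheta\Big(\frac{x^N}{N!}\Big)=\sum_{i:\,s_i\le N}\frac{c_iv_i^{N-s_i}}{(N-s_i)!}. \tag{11}
$$

Thus $Q_\vartheta$ is a Birkhoff quadrature formula, and $N!F_N=M_{\kappa,N,0}$. Let $\mathcal N=\bigcup_jI_j$, a set of $2m$ integers, and let $F=(F_N)_{N\in\mathcal N}$.

The lemmas below hold for any finite set of offsets and any positive $c^0$. In particular, they apply to a subtree $T_j$ after subtracting $s_j$ from its offsets. We use the standard properties of the Brouwer degree [6] and of the dimension of semialgebraic sets [3].

### 5.1. Expansion at the true mixing measure

**Lemma 5.1.** *Let $\varepsilon=|F(\vartheta)-F(\vartheta^0)|_\infty$.*

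(a) *As $\vartheta\to\vartheta^0$, we have $|v_j|\lesssim\varepsilon^{e_j}$, $|c_j-c_j^0|\lesssim\varepsilon^{\lambda_j}$, and $F_N=o(\varepsilon)$ for each $N\notin\mathcal N$.*

(b) *The local degree of $F$ at $\vartheta^0$ is $\pm1$.*

(c) *Suppose that $\vartheta\to\vartheta^0$ and $\tau\downarrow0$, with $(F_{s_j}-c_j^0)/\tau\to c_j^0\xi_j$ and $F_{t_j}/\tau\to c_j^0\zeta_j/d_j!$ for all $j$. Then*

$$
(c_j-c_j^0)/\tau^{\lambda_j}\to c_j^0A_j(z),\qquad v_j/\tau^{e_j}\to Y_j(z).
$$

*Proof. Step 1.* Suppose the bound on $v_j$ fails, and choose such a $j$ of least offset. Along some sequence $\vartheta\to\vartheta^0$, we then have $v_j\ne0$ and $\varepsilon^{e_j}=o(|v_j|)$.

Exactly $|T_j|$ integers $N\in I_j$ are not offsets. For each of them, put

$$
\mu_N=\max\{|v_i|^{N-s_i}:i\in T_j,\ s_i<N\}.
$$

By Lemma 2.1(a) and the choice of $j$, both $F_N$ and its terms with $s_i<s_j$ are $O(\varepsilon^{L_j(N)})=o(\mu_N)$. The terms of $F_N$ indexed by $T_j$ therefore sum to $o(\mu_N)$.

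Pass to a subsequence along which all the ratios $|v_i|^{N-s_i}/\mu_N$ in these sums converge. For each $N$, at least two limits must be nonzero. Among the corresponding indices, let $\iota=\iota(N)$ have the largest offset, and let $i$ be another. Then $\iota\ne j$ and

$$
|v_\iota|\asymp|v_i|^{(N-s_i)/(N-s_\iota)}=o(|v_i|).
$$

For every later $N'$, it follows that $|v_\iota|^{N'-s_\iota}=o(|v_i|^{N'-s_i})$, so $\iota(N')\ne\iota(N)$. This injects a set of size $|T_j|$ into $T_j\setminus\{j\}$, a contradiction.

The $i$th term of $F_N$ is now known to be $O(\varepsilon^{L_i(N)})$. Lemma 2.1(b), applied with $N=s_j$, gives the bound on $c_j$. Lemma 2.1(c) gives the last claim of (a).

*Step 2.* Substitute $c_j=c_j^0(1+\tau^{\lambda_j}A_j)$ and $v_j=\tau^{e_j}Y_j$, treating $(A,Y)$ as free variables. For $N\in\{s_j,t_j\}$, divide $F_N(\vartheta)-F_N(\vartheta^0)$ by $\tau^{L_{\pi(j)}(N)}$. Call the resulting map $\Phi_\tau$.

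By Lemma 2.1(b), $\Phi_\tau$ converges locally uniformly to the map $\Phi_0$ whose coordinates at $s_j$ and $t_j$ are

$$
c_j^0A_j+c_{\pi(j)}^0\frac{Y_{\pi(j)}^{g_j}}{g_j!},
\qquad
c_j^0\frac{Y_j^{d_j}}{d_j!}+c_{\pi(j)}^0\frac{Y_{\pi(j)}^{d_j+g_j}}{(d_j+g_j)!}. \tag{12}
$$

The parent terms are absent for roots. This system is triangular and each $d_j$ is odd, so $\Phi_0$ is a homeomorphism of $\mathbb R^{2m}$ fixing zero.

For small $\tau$, the degree of $\Phi_\tau$ on the unit ball at zero is thus $\pm1$. The rescalings are invertible affine maps, and $\vartheta^0$ is isolated in its fiber by (a). This proves (b).

*Step 3.* Under the assumptions of (c), the rescaled variables are bounded by (a). For a root, the two coordinates of $\Phi_\tau$ tend to $c_j^0\xi_j$ and $c_j^0\zeta_j/d_j!$. For a nonroot they tend to zero, because $L_{\pi(j)}(N)<1$ by Lemma 2.1(b) with $i=*$. Solving (12) identifies every limit point with $(A(z),Y(z))$. □

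*Proof of Proposition 3.1.* Define $\Psi$, class by class, by

$$
\xi_j=\frac{F_{s_j}-c_j^0}{c_j^0},\qquad \eta_j=u_j,\qquad \zeta_j=\frac{d_j!\,F_{t_j}}{c_j^0}.
$$

Its zero at $\theta^0$ is isolated by Lemma 5.1(a).

(a) Compare (6) and (8) for $\alpha\in\mathcal A$.

- If $l=0$ and $N\in\mathcal N$, then $r_\alpha=0$.
- If $l=0$ and $N\notin\mathcal N$, then $r_\alpha=o(\|\Psi\|)$ by Lemma 5.1(a).
- If $l=1$, then $r_\alpha=o(|u|)$, since $c\to c^0$ and $v\to0$.
- If $l\ge2$, then $r_\alpha=O(|u|^2)$.

The coefficient vector of $p_{G_0}\ell_z$ is supported on $\mathcal A$ and is an injective linear function of $z$. Hence $D\asymp\|\Psi\|$. Lemma 2.2 then handles $\alpha\notin\mathcal A$.

(b) By Lemma 5.1(b), the image under $\Psi$ of any neighborhood of $\theta^0$ contains a neighborhood of zero. Choose $\theta\to\theta^0$ with $\Psi(\theta)=z$. For $z\in H$, part (a) gives $\int p_\theta=1+o(\|z\|)$. Dividing all the $c_j$ by this integral changes $\Psi$ by $o(\|z\|)$.

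(c) The first two limits follow from the definition of $\Psi$ and Lemma 5.1(c). Differentiating (5) gives

$$
\frac{p_j-p_j^0}{p_j^0}
=\frac{c_j-c_j^0}{c_j^0}+\{\psi(a_j^0)-\log b_j^0\}u_j+\frac{a_j^0}{b_j^0}v_j+O(\tau^{2w_j}),
$$

which yields the third. □

*Proof of Proposition 2.1(b).* As shown at the end of Section 3, some $z\in H$ has all $Y_j(z)$ and $P_j(z)$ nonzero. Let $G_\tau$ have coordinates $\theta(\tau z)$, and apply Proposition 3.1 and Lemma 2.2. □

### 5.2. Stability of Birkhoff quadrature formulas

For two parameters and a set $S$ of indices, write

$$
\Lambda^S(\phi)=\sum_{i\in S}\{c_i'\phi^{(s_i)}(v_i')-c_i\phi^{(s_i)}(v_i)\}.
$$

We omit $S$ when it contains every index. Our aim is to bound $\Lambda$ on smooth functions by its values on polynomials. Given $x_0$ and $\rho>0$, put

$$
J=(x_0-3\rho,x_0+3\rho),\qquad \|\phi\|_{J,\rho}=\max_{N<2m}\rho^N\sup_J|\phi^{(N)}|.
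$$

The first lemma is a case of the Atkinson–Sharma theorem [1]. We include the classical Budan–Fourier argument because we need a bound that is uniform in the nodes.

**Lemma 5.2.** *Let $\mathcal B\subset J\times\{0,1,\dots\}$ be a disjoint union of $m$ pairs $\{(x,r),(x,r+1)\}$. Suppose that, for each $N<2m$, at least $N+1$ elements of $\mathcal B$ have order $r\le N$. Then every smooth $\phi$ has a unique interpolating polynomial $\Pi$ of degree less than $2m$, with $\Pi^{(r)}(x)=\phi^{(r)}(x)$ for all $(x,r)\in\mathcal B$. Moreover, $\|\Pi\|_{J,\rho}\le C_m\|\phi\|_{J,\rho}$.*

*Proof.* Let $g$ be smooth with $g^{(r)}(x)=0$ on $\mathcal B$. We claim that $g^{(N)}$ has a zero in $J$ for each $N<2m$.

Suppose not. Then the lower derivatives have finitely many zeros in $J$. Count the sign changes in $(g(x),\dots,g^{(N)}(x))$ as $x$ increases. At a point where a maximal run of $q$ consecutive entries vanishes, these entries and the next one change from alternating signs to equal signs. This loses $q$ sign changes. At most one is regained at the start of the run, and only if $q$ is odd. The net loss is at least $2\lfloor q/2\rfloor$.

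No element of $\mathcal B$ has order $N$. So at least $N+1$ elements have order below $N$, and they form disjoint pairs. The total loss is therefore at least $N+1$, although there are never more than $N$ sign changes. This proves the claim.

Applied to a polynomial, the claim gives uniqueness and hence existence. Applied to $\phi-\Pi$, it gives

$$
\sup_J|\Pi^{(N)}|\le\sup_J|\phi^{(N)}|+6\rho\sup_J|\Pi^{(N+1)}|.
$$

Descending induction on $N$ proves the bound. □

**Lemma 5.3.** *Let $\vartheta,\vartheta'$ be near $\vartheta^0$, and let $0<r\le|v_i-v_i'|$. There is $\phi\in C_c^\infty(\mathbb R)$ with $\|\phi^{(N)}\|_\infty\le C_Nr^{s_i-N}$ for all $N$, such that $|\Lambda^S(\phi)|\ge c_i^0/2$ whenever $i\in S$.*

*Proof.* There are at most $2m$ nodes. Hence some shell $\{r_1\le|x-v_i|<r_2\}$, with $0<r_1<r_2\le r$ and $r_2-r_1=r/(2m+2)$, contains none of them. Take a cutoff $\chi$ that passes from one to zero in the middle third of this shell, with $N$th derivative $O(r^{-N})$. Put

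$$
\phi(x)=\chi(x)(x-v_i)^{s_i}/s_i!.
$$

Index $i$ contributes $-c_i$ to $\Lambda^S(\phi)$. Indices of larger offset contribute zero, and those of smaller offset contribute $O(r)$. The claim follows because $r$ is small and $c_i$ is close to $c_i^0$. □

The next lemma is the main step. Proving uniqueness of a Gaussian quadrature formula through its degree and the sign of a Jacobian is an idea of Barrow [2]; see [7, 11] for Birkhoff formulas. We combine it with the lifting of line segments to obtain a quantitative bound at every scale.

**Lemma 5.4.** *Suppose the offsets form a single tree, with root offset zero. There are a neighborhood $U$ of $\vartheta^0$ and $\delta_0>0$ with the following property. Let $\vartheta,\vartheta'\in U$ have all their nodes within $\rho\le1$ of $x_0$, and suppose*

$$
\delta:=\max_{N<2m}\rho^{-N}\big|\Lambda\big((x-x_0)^N\big)\big|\le\delta_0.
$$

*Then, for every smooth $\phi$,*

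$$
|\Lambda(\phi)|\lesssim\delta\,\|\phi\|_{J,\rho}. \tag{13}
$$

*Proof. Step 1: the Jacobian has one sign.* Here $\mathcal N=\{0,\dots,2m-1\}$. The Jacobian determinant of $F$ is $\Delta(v)\prod_ic_i$, where $\Delta$ is the determinant of the $2m$ functionals

$$
\phi^{(s_i)}(v_i),\qquad \phi^{(s_i+1)}(v_i) \tag{14}
$$

on the basis $x^N/N!$, $N<2m$.

Let $q_N$ count the offsets that are at most $N$. Since there is one tree, $2q_N\ge N+1$ for $-1\le N\le2m-1$, and $2q_N\ge N+2$ for $0\le N\le2m-2$. The number of functionals of order at most $N$ is the integer $q_N+q_{N-1}$, which is therefore at least $N+1$.

Call the hyperplane $v_i=v_{i'}$ a *wall* if $s_{i'}=s_i+1$. Off the walls, the pairs in (14) are disjoint, so $\Delta\ne0$ by Lemma 5.2.

Consider a point of a wall at which no other nodes coincide, and put $s=s_i$. From the row $\phi^{(s+1)}(v_i)$, subtract

$$
\phi^{(s+1)}(v_{i'})+(v_i-v_{i'})\phi^{(s+2)}(v_{i'}).
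$$

This shows that $\Delta/(v_i-v_{i'})^2$ tends to half the determinant in which the orders $s,s+1,s+2,s+3$ are prescribed at the common node. The counts above decrease by one at $N=s+1$ and $N=s+2$, and are otherwise unchanged. Since $q_{s+1}=q_s+1$,

$$
q_{s+1}+q_s-1\ge s+2,\qquad q_{s+2}+q_{s+1}-1\ge s+3.
$$

By Lemma 5.2 the limit is nonzero, so $\Delta$ does not change sign across the wall. The excluded points have codimension at least two. Hence the Jacobian has one strict sign everywhere off the walls.

*Step 2: most values have one preimage.* Choose a small closed ball $U_1$ about $\vartheta^0$ containing no other preimage of $F(\vartheta^0)$. Let $B$ be an open ball about $F(\vartheta^0)$ that is disjoint from $F(\partial U_1)$, and put $U=U_1\cap F^{-1}(B)$. By Lemma 5.1(b), the degree at every point of $B$ is $\pm1$. In particular, $F(U)=B$.

Let $\mathcal W$ be the part of $U_1$ lying on the walls. The semialgebraic sets $\mathcal W$ and $F(\mathcal W)$ have dimension at most $2m-1$. The set $\Sigma$ of values with infinitely many preimages in $\mathcal W$ has dimension at most $2m-2$. Since $F$ is a local diffeomorphism off the walls, the preimage of any semialgebraic set of dimension less than $2m$ is nowhere dense in $U$.

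For $y\in B\setminus\Sigma$, the fiber in $U$ is finite. Indeed, its part in $\mathcal W$ is finite, and the rest is discrete and semialgebraic. Each point of this fiber is a limit of points whose images lie outside $F(\mathcal W)$. Computing its local degree at such an image shows that this degree is nonzero, with the sign found in Step 1. The local degrees sum to $\pm1$, so the fiber is a single point.

*Step 3: lifting a segment.* Choose $\vartheta\in U$ so that $y=F(\vartheta)$ lies outside a proper algebraic set containing $F(\mathcal W)$. Choose $\vartheta'\in U$ so that $y'=F(\vartheta')$ lies on no line joining $y$ to $\Sigma$. The union of these lines has dimension at most $2m-1$, so such pairs are dense in $U^2$.

The segment $(1-\sigma)y+\sigma y'$, $0\le\sigma\le1$, avoids $\Sigma$ and meets $F(\mathcal W)$ finitely often. It has a unique lift $\vartheta(\sigma)$ from $\vartheta$ to $\vartheta'$. The lift is continuous by compactness. Except at finitely many $\sigma$, it lies off the walls and is smooth.

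At such a $\sigma$, the functional $\frac d{d\sigma}Q_{\vartheta(\sigma)}$ is a linear combination of (14). It therefore takes the same value on $\phi$ as on the interpolant $\Pi_\sigma$ of Lemma 5.2. On polynomials of degree less than $2m$ it equals $\Lambda$, because $F(\vartheta(\sigma))$ is affine in $\sigma$. Thus

$$
\frac d{d\sigma}Q_{\vartheta(\sigma)}(\phi)=\Lambda(\Pi_\sigma).
$$

Expand $\Pi_\sigma$ in powers of $x-x_0$, apply Lemma 5.2 and integrate. This proves (13) for these pairs, for any $x_0$, $\rho$ and $\delta$, *provided the nodes of the lift stay in $J$*.

For $x_0=0$ and $\rho=1$ this proviso is automatic, so that case of (13) extends by density to all of $U^2$. Hence $F(\vartheta)=F(\vartheta')$ implies $\Lambda=0$. Derivative evaluations with distinct pairs of node and order are linearly independent, so $\vartheta=\vartheta'$.

Therefore $F:U\to B$ is a bijection, and its inverse is continuous by compactness of $U_1$. Every segment in $B$ now has a lift that depends continuously on its endpoints. Since $J$ is open, (13) holds for every pair satisfying the proviso.

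*Step 4: the lift stays in $J$.* Assume the hypotheses of the lemma. If a node leaves $J$, there is a first $\sigma_*$ at which some node $i$ has moved a distance $\rho$ from its starting point. Until then, all nodes lie within $2\rho$ of $x_0$. So (13) applies to $(\vartheta,\vartheta(\sigma_*))$, with $\sigma_*\delta$ in place of $\delta$.

Taking $\phi$ from Lemma 5.3 with $r=\rho$ gives

$$
c_i^0/2\lesssim\delta\rho^{s_i}\le\delta_0.
$$

This is impossible for small $\delta_0$. □

### 5.3. Proof of Proposition 2.1(a)

Let $\vartheta,\vartheta'$ be near $\vartheta^0$, and let $\varepsilon>0$ be any small number with $|F(\vartheta')-F(\vartheta)|_\infty\le\varepsilon$. Put $\rho_j=\varepsilon^{e_j}$ and $\rho_*=1$. We prove, from the roots downward, that

$$
|\Lambda^{T_j}(\phi)|\lesssim\rho_j^{d_j}\max_{N\in I_j}\rho_{\pi(j)}^{N-t_j}\|\phi^{(N)}\|_\infty,
\qquad \phi\in C_c^\infty(\mathbb R). \tag{15}
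$$

*Step 1: separating sibling trees.* Let $j_1,\dots,j_q$ be the children of one vertex, possibly $*$, in increasing order of offset. Let $S\subset\bigcup_rT_{j_r}$. Suppose that the nodes $v_i,v_i'$ with $i\in S$ lie within $\rho\le1$ of $x_0$, where $x_0$ is zero or a node. Suppose also that

$$
\big|\Lambda^S\big((x-x_0)^N\big)\big|\le\omega\rho^N\qquad\text{for }N\in\textstyle\bigcup_rI_{j_r},
$$

with $\omega\rho^{s_{j_1}}$ sufficiently small. We claim that, for every $r$ and every smooth $\phi$,

$$
|\Lambda^{S\cap T_{j_r}}(\phi)|\lesssim\omega\max_{N\in I_{j_r}}\rho^N\sup_J|\phi^{(N)}|. \tag{16}
$$

We use induction on $r$. For $N\in I_{j_r}$, the later trees contribute nothing to $\Lambda^S((x-x_0)^N)$, since their offsets exceed $N$. The earlier trees contribute $O(\omega\rho^N)$ by (16). Hence

$$
\big|\Lambda^{S\cap T_{j_r}}\big((x-x_0)^N\big)\big|\lesssim\omega\rho^N.
$$

For $i\in T_{j_r}\setminus S$, replace both $(c_i,v_i)$ and $(c_i',v_i')$ by $(c_i^0,x_0)$. These indices then contribute zero. With $s=s_{j_r}$, apply Lemma 5.4 to the tree $T_{j_r}$, with its offsets reduced by $s$, and to the function $\phi^{(s)}$. The last display gives $\delta\lesssim\omega\rho^s$, which is small. This proves (16).

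Now take $S$ to be the whole class, with $x_0=0$, $\rho=1$ and $\omega\asymp\varepsilon$. This gives (15) for every root, since $\rho_j^{d_j}=\varepsilon$ for a root.

*Step 2: consequences of (15).* Assume (15) for $j$. Let $i\in T_j$ have $v_i\ne v_i'$, and apply Lemma 5.3 with $r=\min\{|v_i-v_i'|,\rho_{\pi(j)}\}$. Then

$$
1\lesssim\rho_j^{d_j}\,r^{s_i-t_j}\le(\rho_j/r)^{d_j},
$$

so $r\lesssim\rho_j$. As $\rho_j=o(\rho_{\pi(j)})$, the minimum defining $r$ must be $|v_i-v_i'|$.

Next, insert in (15) a fixed test function equal to $x^{s_j}/s_j!$ on $[-1,1]$. The left side is $|c_j'-c_j|$. We have proved

$$
|v_i-v_i'|\lesssim\rho_j\quad(i\in T_j),
\qquad
|c_j-c_j'|\lesssim(\rho_j/\rho_{\pi(j)})^{d_j}=\varepsilon^{\lambda_j}. \tag{17}
$$

*Step 3: passing to the children.* Index $j$ alone contributes $O(\|\phi^{(s_j)}\|_\infty)$. Since $\rho_j\le\rho_{\pi(j)}$, (15) implies

$$
|\Lambda^{T_j\setminus\{j\}}(\phi)|\lesssim\max_{N\in I_j}\rho_j^{N-s_j}\|\phi^{(N)}\|_\infty. \tag{18}
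$$

By (17), choose a constant $C_0\ge1$ such that $|v_i-v_i'|\le C_0\rho_j$ on $T_j$. Order the nodes $v_i,v_i'$ with $i\in T_j\setminus\{j\}$, and split them into clusters at the gaps longer than $C_0\rho_j$. A cluster contains both nodes of an index or neither. Its diameter is at most $\rho:=2mC_0\rho_j$.

Fix a cluster, with index set $S$, and a node $x_0$ in it. Choose a cutoff $\chi$ equal to one near this cluster and zero near the others. It can be taken with support of length $O(\rho_j)$ and $N$th derivative $O(\rho_j^{-N})$. Testing (18) with $\chi(x)(x-x_0)^N$ gives

$$
\big|\Lambda^S\big((x-x_0)^N\big)\big|\lesssim\rho_j^{N-s_j},\qquad N\in I_j.
$$

Step 1 applies to the children of $j$ with $\omega\asymp\rho_j^{-s_j}$, because $\omega\rho^{s_j+1}\asymp\rho_j$ is small. Summing (16) over the clusters gives, for each child $i$,

$$
|\Lambda^{T_i}(\phi)|\lesssim\rho_j^{t_i-s_j}\max_{N\in I_i}\rho_j^{N-t_i}\|\phi^{(N)}\|_\infty.
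$$

Definition (2) says exactly that $\rho_j^{t_i-s_j}=\rho_i^{d_i}$. This is (15) for $i$, and the induction is complete.

*Step 4: returning to the mixture.* By Lemma 2.2, $D(\theta,\theta')\lesssim V$. Since $N!F_N=M_{\kappa,N,0}$, (17) gives

$$
|b_j-b_j'|\lesssim V^{e_j},\qquad |c_j-c_j'|\lesssim V^{\lambda_j}.
$$

For the shapes, use the modified weights $\tilde c_i=c_i(1+u_i)$, which are also close to $c_i^0$. They satisfy

$$
N!\,F_N(\tilde c,v)=M_{\kappa,N,0}(\theta)+M_{\kappa,N,1}(\theta).
$$

A second application of (17) gives $|\tilde c_j-\tilde c_j'|\lesssim V^{\lambda_j}$. Since $u_j=\tilde c_j/c_j-1$, it follows that $|a_j-a_j'|\lesssim V^{\lambda_j}$. Finally, $p_j$ is a smooth function of $(c_j,a_j,b_j)$, so $|p_j-p_j'|\lesssim V^{w_j}$. □
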